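\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCQ}{\ensuremath{\mathcal{ALCQ}}}
\newcommand{\GQ}{\ensuremath{\mathsf{G}\text{-}\mathfrak{I}\mathcal{ALCQ}}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\ra}{\Rightarrow}
\newcommand{\atleast}[3]{{\geq}#1\,#2.#3}
\newcommand{\ax}[1]{\langle #1\rangle}

\title{Type Elimination for Infinitely Valued \GQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
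The fuzzy description logic \GQ{} combines Gödel semantics over $[0,1]$ with involutive negation and qualified number restrictions. Borgwardt and Peñaloza proved that its local consistency problem over witnessed models is \ExpTime-complete, by encoding orders between truth degrees in a classical ontology. We give a short direct proof of this theorem, for rational truth constants and numbers written in binary. It applies ordinary type elimination to the infinite set of real-valued types. Each round is invariant under rescaling of the truth degrees, and can therefore be computed on a finite grid. The proof needs no encoding of orders, no tree models, and no decision procedure for a classical logic. The only result it imports is the \ExpTime-hardness of \ALC.
\end{abstract}

\section{Introduction}

Description logics (DLs) express knowledge through \emph{concepts}, which denote sets, and \emph{roles}, which denote binary relations \citep{BHLS17}. An ontology contains assertions about individuals and general concept inclusions (GCIs). For the basic logic \ALC, and for its extension \ALCQ{} by qualified number restrictions, concept satisfiability with GCIs is \ExpTime-complete \citep{Sch91,Tob01}.

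Fuzzy DLs model vague notions by letting concepts and roles hold to a degree in $[0,1]$. They are usually interpreted over \emph{witnessed} models, in which the infima and suprema that interpret quantifiers are attained \citep{Haj05}. GCIs make many of these logics undecidable \citep{BDP15}. Under Gödel semantics, where conjunction is the minimum, fuzzy \ALC{} stays in \ExpTime, even though an ontology can force infinitely many degrees to occur in a model \citep{BDP14}.

\citet{BP15a} added qualified number restrictions and showed that \emph{local consistency} in the resulting logic \GQ{} is \ExpTime-complete. They axiomatize, in classical \ALCQ, a total preorder on the degrees at an element and at its parent. To recover a fuzzy model, they invoke the tree model property \citep{Kaz04} and assign numbers down the tree while maintaining four invariants. For the converse they unravel a fuzzy model. The upper bound is then inherited from \ALCQ. Later papers extend the reduction to more expressive logics and add a tableau algorithm \citep{BP15b,BP17}.

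In this paper, we reprove the theorem without replacing degrees by orders. A \emph{type} assigns real numbers to subconcepts and roles, and we repeatedly discard the types that lack suitable successors. The surviving types already carry their degrees, so a model can be written down at once. There are infinitely many types, but two observations make the procedure effective. First, each round is invariant under the increasing bijections of $[0,1]$ that respect negation and the input constants, so it is determined by the types on a finite grid. Second, the successors of such a type can be moved to one finer grid \emph{independently of each other}, however many there are. What remains is to add up vectors of zeros and ones.

The ingredients have a history. Type elimination is due to \citet{Pra79}. The insight that only the order of degrees matters in Gödel DLs, the storage of an incoming role degree at the successor, and the even spacing of degrees between constants come from \citet{BDP14} and \citet{BP15a}. Order embeddings of truth values are a standard tool for Gödel modal logics \citep{CMRR17}. Running a classical algorithm on a set that is finite up to symmetry is the principle behind nominal automata \citep{BKL14}. The closest uses of type elimination are for DLs with concrete domains \citep{BDK24,BBDK25}. There, types are augmented with constraint systems, which are merged by amalgamation and solved by compactness, and counting is delegated to a decision procedure for set and cardinality constraints. Working with the values themselves lets us omit these steps too.

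\section{Preliminaries}

We use the logic as defined by \citet{BP15a}. \emph{Concepts} are formed from concept names $A$, role names $r$, and natural numbers $n$ by
\[ C,D ::= \top \mid A \mid \lnot C \mid C\sqcap D \mid C\to D \mid \forall r.C \mid \atleast{n}{r}{C}. \]
Disjunction, existential restrictions, and at-most restrictions (with either involutive or residual negation) are abbreviations. We replace $\atleast{0}{r}{C}$ by $\top$, so that always $n\ge1$. Concepts of the last two forms in the grammar are called \emph{restrictions}.

Let $x\ra y$ be $1$ if $x\le y$, and $y$ otherwise. An \emph{interpretation} $\I$ has a non-empty domain $\Delta$. It provides an element $a^\I\in\Delta$ for each individual name $a$, and functions $A^\I\colon\Delta\to[0,1]$ and $r^\I\colon\Delta^2\to[0,1]$ for the concept and role names. Complex concepts are evaluated by
\begin{gather*}
\top^\I(d)=1,\qquad (\lnot C)^\I(d)=1-C^\I(d),\\
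(C\sqcap D)^\I(d)=\min\{C^\I(d),D^\I(d)\},\qquad (C\to D)^\I(d)=C^\I(d)\ra D^\I(d),\\
(\forall r.C)^\I(d)=\inf_{e\in\Delta}\ \bigl(r^\I(d,e)\ra C^\I(e)\bigr),\\
(\atleast{n}{r}{C})^\I(d)=\sup_{\substack{e_1,\dots,e_n\in\Delta\\ \text{distinct}}}\ \min_{1\le j\le n}\min\{r^\I(d,e_j),C^\I(e_j)\}.
\end{gather*}
We call $\I$ \emph{witnessed} if these infima and suprema are attained, for all restrictions and all $d$. The attaining elements, $e$ or $e_1,\dots,e_n$, are \emph{witnesses} for the restriction at $d$. Since $n$ is arbitrary, a witnessed interpretation has an infinite domain.\footnote{Nothing changes if finite domains are admitted with the convention $\sup\emptyset=0$. Taking infinitely many disjoint copies of an interpretation, with role degree $0$ between different copies, preserves the values of all concepts.}

A \emph{TBox} $\Tmc$ is a finite set of GCIs $\ax{C\sqsubseteq D\ge q}$, with $q\in[0,1]$. Such a GCI holds in $\I$ if $(C^\I(d)\ra D^\I(d))\ge q$ for every $d\in\Delta$. A \emph{local ordered ABox} $\Amc$ is a finite set of assertions $\ax{a{:}C\bowtie q}$ and $\ax{a{:}C\bowtie a{:}D}$ about a single individual name $a$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$. These hold in $\I$ if $C^\I(a^\I)\bowtie q$ and $C^\I(a^\I)\bowtie D^\I(a^\I)$, respectively. \emph{Local consistency} asks whether a given ontology $\Omc=(\Amc,\Tmc)$ of this form has a witnessed model.

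The degrees $q$ in the input are rational, and all numbers are written in binary. We denote by $N$ the size of $\Omc$ and by $\sub(\Omc)$ the set of its subconcepts. The set $V$ consists of $0$, $\frac12$, $1$, and the numbers $q$ and $1-q$ for each degree $q$ in $\Omc$.

\section{Deciding Local Consistency}

Fix $\Omc=(\Amc,\Tmc)$ as above. Let $U$ consist of $\sub(\Omc)$ and the role names in $\Omc$, and put $\ell:=|U|$. A \emph{type} is a map $t\colon U\to[0,1]$ such that
\begin{align*}
t(\top)&=1, & t(C\sqcap D)&=\min\{t(C),t(D)\},\\
t(\lnot C)&=1-t(C), & t(C\to D)&=t(C)\ra t(D)
\end{align*}
whenever the concept on the left-hand side is in $\sub(\Omc)$, and $(t(C)\ra t(D))\ge q$ for each $\ax{C\sqsubseteq D\ge q}\in\Tmc$. It \emph{satisfies} $\Amc$ if all assertions become true when each $a{:}C$ is read as $t(C)$. One should think of $t(C)$ as the degree of $C$ at an element, and of $t(r)$ as the $r$-degree of an edge leading to that element.

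The restrictions in $\sub(\Omc)$ need one witness for each $\forall r.C$ and $n$ witnesses for each $\atleast{n}{r}{C}$. Let $m$ be the total. For each restriction $Q\in\sub(\Omc)$, we define the \emph{score} $s_Q(u)$ of a map $u\colon U\to[0,1]$ and a \emph{rank} $k_Q$:
\begin{align*}
s_Q(u)&:=u(r)\ra u(C), & k_Q&:=m && \text{if } Q=\forall r.C,\\
s_Q(u)&:=\min\{u(r),u(C)\}, & k_Q&:=n && \text{if } Q=\atleast{n}{r}{C}.
\end{align*}
A tuple $(u_1,\dots,u_m)$ of types, possibly with repetitions, \emph{supports} a type $t$ if, for every such $Q$, the number $t(Q)$ is the $k_Q$-th largest entry of the list $s_Q(u_1),\dots,s_Q(u_m)$. Explicitly,
\begin{equation}\label{eq:support}
\#\{j\mid s_Q(u_j)>t(Q)\}\ <\ k_Q\ \le\ \#\{j\mid s_Q(u_j)\ge t(Q)\}.
\end{equation}
A set $S$ of types is \emph{self-supporting} if each of its members is supported by a tuple in $S^m$.

\begin{lemma}\label{lem:model}
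$\Omc$ has a witnessed model iff some self-supporting set contains a type that satisfies $\Amc$.
\end{lemma}

\begin{proof}
For elements $d,e$ of an interpretation $\I$, let $\tp(d,e)$ be the map on $U$ given by $r\mapsto r^\I(d,e)$ and $C\mapsto C^\I(e)$. Both directions use the following fact about a restriction $Q\in\sub(\Omc)$.
\begin{itemize}
\item[$(*)$] If the distinct elements $e_1,\dots,e_m$ include witnesses for $Q$ at $d$, then $Q^\I(d)$ is the $k_Q$-th largest of the scores $s_Q(\tp(d,e_j))$, $1\le j\le m$.
\end{itemize}
Indeed, the infimum or supremum defining $Q^\I(d)$ may then be restricted to $e_1,\dots,e_m$. For $\forall r.C$ this gives the smallest of the $m$ scores, and for $\atleast{n}{r}{C}$ the $n$-th largest.

Let $\I$ be a witnessed model of $\Omc$. Every $\tp(c,d)$ is a type, and $\tp(a^\I,a^\I)$ satisfies $\Amc$. Given $c$ and $d$, collect witnesses at $d$ for all restrictions in $\sub(\Omc)$, and pad them to $m$ distinct elements $e_1,\dots,e_m$. By $(*)$, the types $\tp(d,e_j)$ support $\tp(c,d)$. Thus $\{\tp(c,d)\mid c,d\in\Delta\}$ is self-supporting.

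Conversely, let $S$ be self-supporting and let $t_0\in S$ satisfy $\Amc$. Choose a supporting tuple $(u^t_1,\dots,u^t_m)\in S^m$ for every $t\in S$. On the domain $S\times\mathbb N$, define
\[ a^\I:=(t_0,0),\qquad A^\I(t,i):=t(A),\qquad r^\I\bigl((t,i),(u^t_j,j)\bigr):=u^t_j(r)\quad(1\le j\le m) \]
for $A,r\in U$. All other degrees of concept and role names are $0$, and other individual names are interpreted arbitrarily.

Consider $d=(t,i)$ and the distinct elements $e_j:=(u^t_j,j)$. Every other element has role degree $0$ from $d$, so it contributes $1$ to any restriction $\forall r.C$ and $0$ to any $\atleast{n}{r}{C}$. Hence, for arbitrary restrictions, the infima and suprema at $d$ range over finite non-empty sets of numbers, and $\I$ is witnessed. A restriction in $\sub(\Omc)$ needs at most $m$ witnesses, so any witness outside $\{e_1,\dots,e_m\}$ can be exchanged for an unused $e_j$. Thus $(*)$ applies to it.

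We now obtain $C^\I(t,i)=t(C)$ for all $C\in\sub(\Omc)$ and all $(t,i)$ by induction on $C$. Concept names and connectives are covered by the definitions of $\I$ and of types. For a restriction $Q$, the induction hypothesis gives $s_Q(\tp(d,e_j))=s_Q(u^t_j)$ for all $j$, and both $Q^\I(d)$ and $t(Q)$ are the $k_Q$-th largest of these numbers. Since all types respect $\Tmc$ and $t_0$ satisfies $\Amc$, the interpretation $\I$ is a model of $\Omc$.
\end{proof}

We search for a self-supporting set by elimination. Let $S_0$ be the set of all types, and
\[ S_{i+1}:=\{t\in S_i\mid t\text{ is supported by a tuple in }S_i^m\}. \]
By induction, every self-supporting set is contained in every $S_i$. Hence, if $S_{i+1}=S_i$, then $S_i$ is the largest self-supporting set.

These sets may be infinite, but they have many symmetries. A \emph{rescaling} is a strictly increasing bijection $h\colon[0,1]\to[0,1]$ that fixes each element of $V$ and satisfies $h(1-x)=1-h(x)$. We write $ht$ for $h\circ t$.

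\begin{lemma}\label{lem:invariance}
Let $t$ be a type and $h$ a rescaling. Then $ht$ is a type, $ht$ satisfies $\Amc$ iff $t$ does, and for every $i$ we have $ht\in S_i$ iff $t\in S_i$.
\end{lemma}

\begin{proof}
The map $h$ preserves all comparisons, fixes $V$, and commutes with $\min$, $\ra$, and $x\mapsto1-x$. This proves the first two claims, and also $s_Q(hu)=h(s_Q(u))$. So if $(u_1,\dots,u_m)$ supports $t$, then $(hu_1,\dots,hu_m)$ supports $ht$. By induction on $i$, it follows that $t\in S_i$ implies $ht\in S_i$. For the converse, use the rescaling $h^{-1}$.
\end{proof}

A \emph{grid} is a finite set $F$ of rationals with $V\subseteq F\subseteq[0,1]$ that is closed under $x\mapsto1-x$. Dividing each gap between consecutive points of $F$ into $\ell+1$ equal parts yields another grid $F^+$.

\begin{lemma}\label{lem:grid}
For every grid $F$ and type $u$, there is a rescaling $h$ that fixes $F$ pointwise such that all values of $hu$ lie in $F^+$. If $u$ has rational values, then $hu$ can be computed from $F$ and $u$ in polynomial time.
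\end{lemma}

\begin{proof}
The set $X:=\{\min\{u(\alpha),1-u(\alpha)\}\mid\alpha\in U\}\subseteq[0,\frac12]$ has at most $\ell$ elements. Let $h$ fix the points of $F\cap[0,\frac12]$. For consecutive such points $p<q$, let it send the $j$-th smallest element of $X\cap(p,q)$ to $p+\frac{j}{\ell+1}(q-p)$. This partial map is strictly increasing. Extend it to $[0,\frac12]$ by linear interpolation, and to $[0,1]$ by $h(1-x):=1-h(x)$. Since $F$ and $F^+$ are closed under $x\mapsto1-x$, the map $h$ is as required. Computing $hu$ amounts to sorting $X\cup F$ and evaluating the formula above.
\end{proof}

We use this lemma for two grids. Call a type \emph{coarse} if its values lie in $V^+$, and \emph{fine} if they lie in $(V^+)^+$. These grids have $O(N^2)$ and $O(N^3)$ points, each of polynomial bit length. All coarse and all fine types can therefore be listed in time $2^{O(N\log N)}$.

Let $K_i$ be the set of coarse types in $S_i$. With $F=V$, Lemma~\ref{lem:grid} rescales each type $u$ to a coarse type $\hat u$. By Lemma~\ref{lem:invariance},
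\begin{equation}\label{eq:represent}
u\in S_i\quad\text{iff}\quad\hat u\in K_i .
\end{equation}
The finite set $K_i$ thus determines $S_i$. It remains to carry out one round of elimination on this representation.

\begin{lemma}\label{lem:round}
$K_{i+1}$ can be computed from $K_i$ in time $2^{O(N^2)}$.
\end{lemma}

\begin{proof}
For each $t\in K_i$, we must decide whether some tuple in $S_i^m$ supports $t$. Define the \emph{profile} of a type $u$ as the $0$--$1$ vector that has two entries for each restriction $Q\in\sub(\Omc)$, recording whether $s_Q(u)>t(Q)$ and whether $s_Q(u)\ge t(Q)$. The counts in \eqref{eq:support} are exactly the entries of the sum of the profiles of $u_1,\dots,u_m$.

Let $P$ be the set of profiles of the members of $S_i$. Every profile in $P$ is that of a \emph{fine} member of $S_i$. Indeed, given $u\in S_i$, take $h$ from Lemma~\ref{lem:grid} with $F=V^+$. Then $hu$ is fine, and it lies in $S_i$ by Lemma~\ref{lem:invariance}. As $t$ is coarse, $h$ fixes each $t(Q)$. Hence $s_Q(hu)=h(s_Q(u))$ compares with $t(Q)$ just as $s_Q(u)$ does, and $hu$ has the same profile as $u$. We can therefore compute $P$ by listing the fine types and testing each with \eqref{eq:represent}.

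Now compute the sets
\[ Z_0:=\{\mathbf 0\},\qquad Z_{j+1}:=\{z+p\mid z\in Z_j,\ p\in P\}\quad(0\le j<m), \]
as in the usual dynamic program for integer programming \citep[cf.][]{Pap81}. The set $Z_m$ consists of all sums of $m$ profiles from $P$. So $t\in K_{i+1}$ iff some vector in $Z_m$ meets the inequalities \eqref{eq:support} for all $Q$. Since $m\le2^{O(N)}$, each $Z_j$ has at most $(m+1)^{2\ell}\le2^{O(N^2)}$ elements. Together with $|P|\le2^{2\ell}$ and $|K_i|\le2^{O(N\log N)}$, this gives the time bound.
\end{proof}

For the lower bound, we use the fact that it is \ExpTime-hard to decide whether a classical \ALC{} concept has an instance in some model of a given finite set of GCIs \citep{Sch91}; see also \citet[Chapter~5]{BHLS17}.

\begin{theorem}
Local consistency in \GQ{} over witnessed models is \ExpTime-complete. For ontologies of size $N$, with rational degrees and all numbers in binary, it can be decided in time $2^{O(N^2)}$.
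\end{theorem}

\begin{proof}
Compute $K_0\supseteq K_1\supseteq\cdots$ by Lemma~\ref{lem:round} until $K_{i+1}=K_i$. This takes at most $|K_0|+1$ rounds, and hence time $2^{O(N^2)}$. By \eqref{eq:represent} we have $S_{i+1}=S_i$, so $S_i$ is the largest self-supporting set. By Lemma~\ref{lem:model}, $\Omc$ has a witnessed model iff some type in $S_i$ satisfies $\Amc$. By Lemma~\ref{lem:invariance} and \eqref{eq:represent}, this holds iff some type in $K_i$ satisfies $\Amc$, which we check directly.

Hardness follows by the usual embedding of the classical logic. Take a classical \ALC{} concept $C_0$ and TBox $\Tmc_0$, written with $\top$, $\lnot$, $\sqcap$, and $\forall$ only. Let $\Omc$ consist of $\ax{a{:}C_0\ge1}$, the GCIs of $\Tmc_0$ with degree $1$, and $\ax{A\sqcap\lnot A\sqsubseteq\lnot\top\ge1}$ for each concept name $A$ in $C_0$ or $\Tmc_0$. If a classical model of $\Tmc_0$ has an instance of $C_0$, then infinitely many disjoint copies of it, with $a$ naming such an instance, form a witnessed $\{0,1\}$-valued model of $\Omc$.

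Conversely, in a model $\I$ of $\Omc$ these concept names take only the values $0$ and $1$. Read each role $r$ as the classical relation $\{(d,e)\mid r^\I(d,e)>0\}$. For $y\in\{0,1\}$, the value $x\ra y$ is $0$ if $x>0$ and $y=0$, and is $1$ otherwise. By induction, every concept in $\sub(\Omc)$ therefore takes its classical value in $\I$. This yields a classical model of $\Tmc_0$ in which $a^\I$ is an instance of $C_0$.
\end{proof}

\section{Conclusions}

We have proved the \ExpTime-completeness of local consistency in \GQ{} over witnessed models by type elimination. The argument separates two tasks. Models are constructed from real-valued types, with no concern for finiteness. Finiteness comes afterwards, from rescaling one type at a time. The grids serve only to represent the sets $S_i$, and the model of Lemma~\ref{lem:model} may use infinitely many degrees, as it sometimes must \citep{BDP14}.

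The gain is in the proof, and we make no claim of practical efficiency. Our procedure always lists exponentially many types, whereas the reduction of \citet{BP15a} can be passed to an optimized classical reasoner. We have also not treated role assertions or the further constructors studied by \citet{BP17}. It would be interesting to see how much of that work can be recovered from real-valued types in the same way.

\end{document}
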